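# Posterior peaks and quantal response equilibria of a game

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Game Theory (PGT) describes the outcome of a finite game by a posterior over joint mixed strategies. For the entropic prior and a likelihood that fixes the players' rationalities, Wolpert gave a covariance condition under which a logit Quantal Response Equilibrium (QRE) is asserted to be a local peak of that posterior. We show that the condition is not sufficient. Moreover, for any given positive rationalities, it fails at every QRE of almost every game in which some player has three or more moves.

We then locate the peaks without assuming the condition. For almost every game and every sufficiently large common rationality $b$, we classify all local peaks. Each peak is within $O(1/b)$ of a QRE, each QRE is within $O(1/b)$ of a peak, and we compute the leading correction. We also treat weakly coupled games with bounded move sets, bounded rationality-weighted payoff differences, and no player ever indifferent among all her moves. Such a game has exactly one peak. Its distance from the QRE is comparable to the error in the covariance condition, uniformly in the number of players.

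**Keywords:** Noncooperative Games, Quantal Response Equilibrium, Bayesian Statistics, Entropic Prior, Bounded Rationality

## 1. Introduction

Suppose a statistician knows the utility functions of some players and how rational each player is. She can predict their behavior with an equilibrium of the game, or with a mode of her posterior over their strategies. This paper is about how far apart those two predictions are.

### 1.1 Background

The logit QRE is due to McKelvey and Palfrey (1995). They proved that it exists, and that limits of QRE's are Nash Equilibria (NE) as the rationalities grow. PGT was introduced in Wolpert (2005) and developed in Wolpert (2008) and Wolpert and Bono (2014).

We use the posterior of Wolpert (2008). Its likelihood requires each player to earn the expected utility that a logit response would earn, and its prior favors high entropy. With one player facing Nature, the posterior peaks at the logit response. With several players, each player's strategy affects how much entropy the others can have, and this moves the peaks.

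The closest earlier result is Theorem 6 of Wolpert (2008). It assumes that a joint strategy satisfies a certain covariance condition. It concludes that the strategy is a QRE exactly when it is a local peak obeying an auxiliary identity, one that all QRE's obey. That paper goes on to argue informally that QRE's approach the peaks when the players are both decoupled and highly rational. Wolpert (2005) also suggests that the approximation typically improves with the number of players. We know of no later sharpening of the theorem, and of no bound on the error when its hypothesis fails.

### 1.2 Approach of this paper

We replace that theorem with three results.

1. **Exact agreement** (Theorem 3). At a regular QRE the covariance condition is necessary for a peak, and it is sufficient together with a second-order condition. Some additional condition is needed: Example 1 is a counterexample to the earlier theorem as stated. For given rationalities and almost every game, all QRE's are peaks if every player has two moves, and none is a peak otherwise.

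2. **Weak coupling** (Theorem 4). Under the weak coupling and boundedness hypotheses listed in the abstract, the QRE is the *global* maximum of the posterior if and only if the covariance condition holds. In general its distance from that maximum is bounded above and below by multiples of the error in the condition. Example 2 shows that adding players need not reduce the distance.

3. **High rationality** (Theorem 7, the main result). For almost every game and all large common rationalities $b$, we find every local peak and its leading displacement from the associated QRE. No covariance or decoupling hypothesis is made. The distance from a QRE to the nearest peak has order exactly $1/b$ if some player with at least three moves mixes in the limiting NE. Otherwise it is exponentially small.

The third result also shows that the two predictions differ on rare moves. Suppose a player mixes in the limiting NE but leaves some moves unused. The QRE gives those moves exponentially small probabilities, while the peaks give them probabilities that decay as powers of $b$.

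Section 2 collects preliminaries. Section 3 proves the first two results and Section 4 proves the third.

### 1.3 Notation

There are $N\ge2$ players. Player $i$ has a finite move set $X_i$ with $|X_i|\ge2$, a utility function $u^i$, and a **rationality** $b_i\in(0,\infty)$. The space of joint mixed strategies $q=(q_1,\dots,q_N)$ is $\Delta_{\mathcal X}$. The **environment** of $i$ is $U^i_q(x_i)=\mathbb E_q(u^i\mid x_i)$. It does not depend on $q_i$, and we often drop the subscript. The entropy is $S(q)=-\sum_i\sum_{x_i}q_i(x_i)\ln q_i(x_i)$.

For a finite set $Y$, let $T(Y)$ be the space of vectors in $\mathbb R^Y$ with sum zero. For $f\in\mathbb R^Y$, let $\bar f\in T(Y)$ be $f$ minus its arithmetic mean, and let $\sigma(f)=e^f/\sum_ye^{f(y)}$. The Euclidean norm is $|f|$.

Derivatives in $q$ are taken along $T=\prod_iT(X_i)$. We write $D_i$ and $\nabla_i$ for the derivative and gradient in $q_i$. The symbol $\asymp$ means that a ratio stays between two positive constants. "Almost every game" refers to Lebesgue measure on the utility functions, with the move sets fixed.

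## 2. Mathematical Background

### 2.1 The QRE and the posterior

Define

$$L_i(q)=\sigma(b_iU^i_q),\qquad g_i(q)=(q_i-L_i(q))\cdot U^i_q .$$

A **QRE** is a fixed point of $L=(L_1,\dots,L_N)$. Let $\mathscr I$ be the set of $q\in\Delta_{\mathcal X}$ at which every $g_i$ vanishes. It is compact and contains all QRE's. For a constant $\alpha>0$, the posterior of Wolpert (2008, Eq. 12) is

$$P(q\mid\mathscr I)\propto e^{\alpha S(q)}\,I(q\in\mathscr I).$$

Its local maxima are therefore the local maximizers of $S$ on $\mathscr I$. As in that paper, a **local peak** is a local maximum in the interior of $\Delta_{\mathcal X}$, and a **MAP** is a global maximum.

We use the usual Lagrange conditions (Bertsekas (1999), Ch. 3). Consider an interior point of $\mathscr I$ at which the gradients of the constraints are independent. If it is a local maximum, then the Lagrangian is stationary there for unique multipliers, and its Hessian is negative semidefinite on the tangent space of $\mathscr I$. Conversely, stationarity and negative definiteness on that space give a strict local maximum.

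### 2.2 Properties of logit distributions

Since $\max f\le\ln\sum_y e^{f(y)}=\sigma(f)\cdot f+S(\sigma(f))$, we have the standard regret bound

$$\max f-\sigma(f)\cdot f\le\ln|Y|.\tag{1}$$

The following function will govern the shape of $\mathscr I$ near an NE.

**Lemma 1** *Let $\pi$ be a positive, non-uniform distribution on $Y$, and define $\psi(w)=(\pi-\sigma(w))\cdot w$ on $T(Y)$. Then $\psi$ has exactly one critical point $w^\sharp$. It is a global maximum, with negative definite Hessian and value $\Psi>0$. The zero set $\Sigma$ of $\psi$ is a compact smooth hypersurface containing $0$ and $\overline{\ln\pi}$. If $|Y|=2$, these are its only points.*

**Proof** The map $w\mapsto r=\sigma(w)$ is a diffeomorphism onto the open simplex, and $\psi=\sum_y(\pi(y)-r(y))\ln r(y)$. As a function of $r$, this has Hessian $-\mathrm{diag}(\pi/r^2+1/r)$ and tends to $-\infty$ at the boundary. It vanishes at two distinct points, $\pi$ and the uniform distribution. All the claims follow from strict concavity. **QED.**

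The equation for the maximizer, $\pi/r-\ln r=\text{constant}$, is of the kind Brand (1999) solves with the Lambert function. Sets like $\Sigma$ are right-angle loci in information geometry; see Nielsen (2021).

### 2.3 Generic games

We prove genericity statements by parameterizing the graph of an equilibrium correspondence. This device goes back to Harsanyi (1973) and Kohlberg and Mertens (1986). Solan and Solan (2019) study the logit graph.

Fix non-empty sets $A_i\subseteq X_i$. Let $T_A=\prod_iT(A_i)$, and let $\mathcal P$ be the set of joint strategies whose supports are exactly the $A_i$. Put

$$z_i(q)=\overline{U^i_q|_{A_i}}\in T(A_i).$$

For $p\in\mathcal P$, let $J:T_A\to T_A$ be the derivative of $z$ at $p$ along $T_A$. It lies in the space $\mathcal J$ of linear maps whose diagonal blocks vanish.

**Lemma 2** *Let $\phi:\mathcal P\to T_A$ be smooth and let $Z\subset\mathcal P\times\mathcal J$ be a null set. In almost every game, no $p\in\mathcal P$ has both $z(p)=\phi(p)$ and $(p,J)\in Z$.*

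**Proof** For fixed $p$, the linear map $u\mapsto(z(p),J)$ is onto $T_A\times\mathcal J$. Indeed, prescribed values $(z,J)$ are attained by setting

$$u^i(x)=z_i(x_i)+\sum_{j\ne i}[J_{ij}(\mathbf 1_{x_j}-p_j)](x_i)\qquad\text{on }\textstyle\prod_jA_j .$$

So $(u,p)\mapsto(p,\,z(p)-\phi(p),\,J)$ is a submersion. Hence the pairs $(u,p)$ with $z(p)=\phi(p)$ form a manifold of the same dimension as the space of games, and $(p,J)$ is a submersion on it. The preimage of $Z$ in this manifold is null. Its projection to the space of games is therefore null too. **QED.**

## 3. The covariance condition

### 3.1 When a QRE is a local peak

Let $p$ be a QRE, and evaluate all quantities at $p$. For $j\neq i$ and $\mu\in\mathbb R^N$, define

$$W_{ij}(x_i)=\mathrm{Cov}_{p_j(x_j)}\big[\mathbb E_p(u^j\mid x_i,x_j),\,U^j(x_j)\big],$$

$$e_i(\mu)=(\mu_i-b_i)\bar U^i-\sum_{j\ne i}\mu_jb_j\bar W_{ij}.$$

The hypothesis of Wolpert's theorem is that, for some $\mu$ and some constant $t$,

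$$\sum_{j\ne i}\mu_jb_jW_{ij}=(\mu_i-b_i)U^i+t\qquad\text{for all }i.$$

We allow $t$ to depend on $i$. So we say that the **covariance condition** holds if $e(\mu)=0$ for some $\mu$.

Let $M$ be the derivative of $L$ at $p$. Call $p$ **regular** if $I-M$ is invertible and no $\bar U^i$ is zero. For $v\in T$, let $\dot U^i$ and $\ddot U^i$ be the first and second derivatives of $U^i$ along $v$. With moments taken under $p_i$, set

$$V=\{v\in T: v_i\cdot U^i=b_i\mathrm{Cov}[U^i,\dot U^i]\ \ \forall i\},$$

$$Q_\mu(v)=-\sum_{i,x_i}\frac{v_i(x_i)^2}{p_i(x_i)}+\sum_i\mu_i\Big(2v_i\cdot\dot U^i-2b_i\mathrm{Var}[\dot U^i]-b_i\mathrm{Cov}\big[U^i,\ \ddot U^i+b_i(\dot U^i-\mathbb E\dot U^i)^2\big]\Big).$$

**Theorem 3**

*(a) If a regular QRE is a local peak, then $e(\mu)=0$ for a unique $\mu$, and $Q_\mu\le0$ on $V$.*

*(b) If a regular QRE has $e(\mu)=0$ and $Q_\mu$ is negative definite on $V$, then it is a strict local peak.*

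*(c) Fix the rationalities. In almost every game all QRE's are regular, and the following holds. If every player has two moves, every QRE is a local peak. Otherwise no QRE satisfies the covariance condition, and no QRE is a local peak.*

**Proof** Along $v$ we have

$$\dot L_i=b_ip_i(\dot U^i-\mathbb E\dot U^i),$$

$$\ddot L_i=p_i\big[b_i(\ddot U^i-\mathbb E\ddot U^i)+b_i^2(\dot U^i-\mathbb E\dot U^i)^2-b_i^2\mathrm{Var}[\dot U^i]\big].$$

Since $p_j=L_j(p)$,

$$Dg_j[v]=U^j\cdot((I-M)v)_j=v_j\cdot U^j-b_j\sum_{i\ne j}v_i\cdot W_{ij}.\tag{2}$$

Also $\nabla_iS=-h_i$, where $h_i=\overline{\ln p_i}=b_i\bar U^i$. So at any QRE,

$$e_i(\mu)=\nabla_i\Big(S+\sum_j\mu_jg_j\Big).\tag{3}$$

At a regular QRE, Eq. 2 shows that the $Dg_j$ are independent, with common kernel $V$. Moreover $\ddot g_i=2(v_i-\dot L_i)\cdot\dot U^i-\ddot L_i\cdot U^i$, so $Q_\mu$ is the Hessian of the Lagrangian. Parts (a) and (b) are now the Lagrange conditions.

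For (c), use Lemma 2 with $A_i=X_i$ and $\phi_i(p)=h_i/b_i$. Almost every $p$ has all $h_i\ne0$; fix such a $p$. The block $M_{ij}$ equals $b_i(\mathrm{diag}(p_i)-p_ip_i^{\top})J_{ij}$, and the left factor is invertible on $T(X_i)$. So $J\mapsto M$ is an automorphism of $\mathcal J$. The polynomial $\det(I-M)$ is non-zero at $M=0$, which gives regularity in almost every game.

If all players have two moves, then $\dim T=N$. A regular QRE is then an isolated point of $\mathscr I$, and so a local peak.

Suppose instead that $|X_k|\ge3$. By Eqs. 2 and 3, the covariance condition forces the $k$'th component of $(I-M^\top)^{-1}h$ to be a multiple of $h_k$. After clearing the determinant, this is a polynomial condition on $M$. To see that it does not hold identically, let $M^\top$ have a single non-zero block, in position $(k,j)$ with $j\ne k$. The component in question is then $h_k+(M^\top)_{kj}h_j$, which can be any vector of $T(X_k)$. As $\dim T(X_k)\ge2$, the condition holds only on a null set. Lemma 2 and part (a) complete the proof. **QED.**

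**Example 1** Take two players with three moves each and $b_1=b_2=1$. Player 1's moves pay $(2,0,0)$ whatever player 2 does. Player 2's moves pay $(2,0,0)$, $(2,7,-7)$ or $(2,-7,7)$, according as $x_1=1$, $2$ or $3$.

With $Z=e^2+2$, the only QRE is $p_1=p_2=(e^2,1,1)/Z$. Both $W_{12}$ and $W_{21}$ are constant, and both equal the variance of $(2,0,0)$ under $p_1$. So Wolpert's hypothesis holds as originally stated, with $\mu=(1,1)$.

However, the curve $q_1=p_1+s(0,1,-1)$, $q_2=\sigma(2,14s,-14s)$ lies in $\mathscr I$. Along it,

$$S(q)=S(p)+\Big[\frac{196(e^2-2)}{Z^2}-Z\Big]s^2+O(s^4).$$

The bracket is about $2.59$, so the QRE is not a local peak. The proof of the earlier theorem checks only stationarity.

### 3.2 Weakly coupled players

Suppose that $\bar U^i_q\ne0$ for all $i$ and all $q\in\Delta_{\mathcal X}$. Using operator norms, define

$$\gamma_{i,j}=\max_q\frac{\|D_j\bar U^i\|}{|\bar U^i|},\qquad\gamma_{i,jk}=\max_q\frac{\|D_jD_k\bar U^i\|}{|\bar U^i|},$$

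$$\kappa=\max_i\Big\{\sum_j(\gamma_{i,j}+\gamma_{j,i})+\sum_{j,k}\gamma_{j,ik}\Big\}.$$

The **coupling** $\kappa$ bounds the total influence that any one player receives or exerts. Write $\|v\|=\max_i|v_i|$. At a QRE, measure the error in the covariance condition by $\rho=\min_\mu\|e(\mu)\|$.

**Theorem 4** *For every $m$ and $R$ there are $\kappa_0,C>0$, independent of $N$, with the following property. Suppose that $|X_i|\le m$ and $0<b_i|\bar U^i_q|\le R$ for all $i$ and $q$, and that $\kappa\le\kappa_0$. Then there is exactly one QRE $p$, and the posterior has exactly one local maximum $\hat q$. This maximum is interior, it is the MAP, and*

$$\rho/C\le\|\hat q-p\|\le C\rho,\qquad\rho\le C\kappa .$$

*In particular, $p$ is the MAP if and only if it satisfies the covariance condition.*

**Proof** All constants depend only on $m$ and $R$, and we decrease $\kappa_0\le1$ as needed. Put

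$$w_i=b_i\bar U^i,\qquad n_i=\bar U^i/|\bar U^i|,\qquad f_i=(q_i-\sigma(w_i))\cdot n_i.$$

The $f_i$ have the same zeros as the $g_i$, and $\nabla_if_i=n_i$. For $\tau\in\mathbb R^N$, let $s_i(q,\tau)=\sum_{j\ne i}\tau_j\nabla_if_j(q)$.

For $i\ne j$, the chain rule gives $|\nabla_if_j|+\|D_j\nabla_if_j\|\le C\gamma_{j,i}$. If also $k\ne j$, it gives $\|D_k\nabla_if_j\|\le C(\gamma_{j,ik}+\gamma_{j,i}\gamma_{j,k})$. Summing, and using the maximum norm over players,

$$\|Dw_i\|+\|Dn_i\|\le C\kappa,\qquad|s_i|\le C\kappa\|\tau\|,\qquad\|Ds_i\|\le C\kappa(1+\|\tau\|).\tag{4}$$

Thus $L$ is a contraction and the QRE is unique. Also, every coordinate of $L(q)$ is at least $1/C$.

*Local maxima are interior.* Let $q\in\mathscr I$. The matrix $(\nabla_jf_i\cdot n_j)_{ij}$ is $I+O(\kappa)$ in the maximum-norm operator norm. So the constraints have independent gradients.

The derivative of each $f_i$ along $L(q)-q$ is $O(\kappa)$, because $n_i\cdot(L_i-q_i)=0$. Hence there are numbers $t_i=O(\kappa)$ such that the vector $v_i=L_i-q_i+t_in_i$ is tangent to all the constraints. This vector is positive at every zero coordinate of $q$. If there is such a coordinate, a smooth curve in the constraint manifold with velocity $v$ enters the interior of $\Delta_{\mathcal X}$, and $S$ increases along it with infinite slope.

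So every local maximum is interior, and for some $\tau$ it satisfies

$$q_i=\sigma(\tau_in_i+s_i),\qquad q_i\cdot n_i=\sigma(w_i)\cdot n_i\qquad\forall i.\tag{5}$$

*Uniqueness.* Let $w,n,s\in T(X_i)$ with $n\ne0$. The function $t\mapsto\sigma(tn+s)\cdot n$ has positive derivative and range $(\min n,\max n)$. So the equations $r=\sigma(tn+s)$ and $r\cdot n=\sigma(w)\cdot n$ have a unique solution $(r,t)=\Phi(w,n,s)$, and $\Phi$ is smooth.

If $|w|\le R$ and $|n|=1$, then $r\cdot n$ is at least $1/C$ away from both $\max n$ and $\min n$. Applying Eq. 1 to $tn+s$ then gives $|t|\le C_1(1+|s|)$. By Eq. 4, every solution of Eq. 5 therefore has $\|\tau\|\le2C_1$.

Let $K=\max\{2C_1,2R+2\}$, and on $\Delta_{\mathcal X}\times[-K,K]^N$ define

$$\mathcal R(q,\tau)=\big(\Phi(w_i(q),n_i(q),s_i(q,\tau))\big)_i .$$

On this convex set $|s_i|\le1/2$, so $\mathcal R$ maps the set into itself. The derivative of $\Phi$ is bounded on the compact set $\{|w|\le R,\ |n|=1,\ |s|\le1\}$. By Eq. 4, $\mathcal R$ is thus a contraction with constant $1/2$. So Eq. 5 has exactly one solution $(\hat q,\hat\tau)$. A MAP exists by compactness, so $\hat q$ is the MAP and the only local maximum.

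*The distance.* At $p$ we have $\nabla g_j=|\bar U^j|\nabla f_j$. So by Eq. 3, $\rho$ is the minimum over $\tau$ of $\|e'\|$, where $e'_i=\tau_in_i+s_i-w_i$ is evaluated at $p$. Choosing $\tau_i=|w_i|$ gives $\rho\le C\kappa\le1/2$.

For a minimizing $\tau$ we have $\|\tau\|\le R+1/2+C\kappa\|\tau\|$, so $\|\tau\|\le K$. Furthermore $\Phi(w_i,n_i,s_i-e'_i)=(p_i,\tau_i)$. Hence $\mathcal R$ moves $(p,\tau)$ by at most $C\rho$, and the contraction property gives $\|\hat q-p\|\le2C\rho$.

Conversely, all coordinates of $p$ and $\hat q$ are at least $1/C$. So each function $q\mapsto\hat\tau_in_i(q)+s_i(q,\hat\tau)-\overline{\ln q_i}$ is $C$-Lipschitz on the segment joining them. These functions vanish at $\hat q$, and their values at $p$ bound $\rho$. Therefore $\rho\le C\|\hat q-p\|$. **QED.**

**Example 2** Give each player three moves and rationality 1. Let $\varphi=(1,0,-1)$ and $\chi=(1,-2,1)$. For a small fixed $\epsilon>0$, set

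$$u^i(x)=\varphi(x_i)\Big(1+\frac{\epsilon}{N-1}\sum_{j\ne i}\chi(x_j)\Big).$$

Here $\kappa=O(\epsilon)$ uniformly in $N$, so Theorem 4 applies. By uniqueness the QRE is symmetric, with $p_i=\sigma(a\varphi)$ and $a=1+O(\epsilon)$. Then

$$e_i(\mu)=a(\mu_i-1)\,\varphi-\epsilon a\,\mathrm{Var}_{p_i}[\varphi]\,\frac{\sum_{j\ne i}\mu_j}{N-1}\,\chi .$$

The vectors $\varphi$ and $\chi$ are orthogonal. Either some $\mu_i$ is below $1/2$ or all are at least $1/2$, and in both cases $\|e(\mu)\|\ge\epsilon/C$. So $\|\hat q-p\|\asymp\epsilon$ uniformly in $N$, although the influence of any one player on any other tends to zero.

## 4. Highly rational players

In this section the game is fixed, all rationalities equal $b$, and $b\to\infty$. Rationalities in fixed proportions reduce to this case by rescaling the $u^i$.

### 4.1 Coordinates near an equilibrium

Let $p$ be an NE with supports $A_i$, and define $z$ and $J$ as in Section 2.3. Let $B_i=X_i\setminus A_i$ be the set of **unused** moves of $i$. We treat the $B_i$ as disjoint.

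Player $i$ is **pure** if $|A_i|=1$, and **mixed** otherwise. A mixed player is **fully mixed** if $B_i$ is empty, and **partly mixed** otherwise.

For $a\in B_i$, put $y_a=q_i(a)$. Let $\Gamma_a(q)$ be the arithmetic mean of $U^i_q$ over $A_i$, minus $U^i_q(a)$. Define

$$\delta_a=\Gamma_a(p),\qquad\underline\delta_i=\min_{a\in B_i}\delta_a,\qquad B_i^*=\{a\in B_i:\delta_a=\underline\delta_i\}.$$

The NE is **regular** if every $\delta_a$ is positive and $J$ is invertible. In almost every game all NE are regular, and a game with only regular NE has finitely many (Harsanyi (1973); van Damme (1991), Ch. 2).

At a regular NE, $(z,y)$ are smooth coordinates centered at $p$ on the affine hull of $\Delta_{\mathcal X}$. The entropy terms of the moves in the $A_i$ are smooth in these coordinates. So we can write

$$S(q)=S(p)+\sum_ic_i\cdot z_i+\sum_ay_a(1+d_a-\ln y_a)+\text{remainder},\tag{6}$$

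where the remainder is smooth and vanishes to second order at $p$. This defines the numbers $d_a$. The vectors $c_i\in T(A_i)$ are given by

$$c=-(J^\top)^{-1}h,\qquad h_i=\overline{\ln p_i|_{A_i}} .$$

If $i$ is mixed and $p_i|_{A_i}$ is not uniform, let $\psi_i$, $w_i^\sharp$, $\Psi_i$ and $\Sigma_i$ be given by Lemma 1 with $\pi=p_i|_{A_i}$.

**Definition 5** *A regular NE is **nondegenerate** if:*

*(i) no mixed player's strategy is uniform on its support;*

*(ii) for each fully mixed $i$ with $|X_i|\ge3$, the function $w\mapsto c_i\cdot w$ on $\Sigma_i$ has only nondegenerate critical points, and $h_i$ is not one of them.*

For fully mixed $i$, let $\Omega_i$ be the set of local maximizers of $c_i\cdot w$ on $\Sigma_i$. At a nondegenerate NE it is finite and non-empty. If $|X_i|=2$, then $\Omega_i=\{0,h_i\}$.

**Proposition 6** *In almost every game, all NE are nondegenerate.*

**Proof** Apply Lemma 2 with $\phi=0$ to each choice of supports. By Harsanyi's theorem we need only consider invertible $J$. Condition (i) excludes a null set of $p$.

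For (ii), fix a fully mixed $i$ with $|X_i|\ge3$. For fixed $J$, the map $p\mapsto c$ is a diffeomorphism onto $T_A$. So $c_i=0$ only on a null set of pairs $(p,J)$.

Now fix $p$ satisfying (i). By Sard's theorem, almost every linear function on a submanifold of Euclidean space has only nondegenerate critical points (Guillemin and Pollack (1974), Sec. 1.7). The vectors $c_i$ for which $h_i$ is critical form a line, which is null in $T(X_i)$. So the $c_i$ violating (ii) form a null set.

Multiply the $i$'th block row of $J$ on the left by an invertible matrix $G$. This keeps $J$ in $\mathcal J$ and replaces $c_i$ by $(G^\top)^{-1}c_i$. Hence $J\mapsto c_i$ is a submersion wherever $c_i\ne0$. By Fubini's theorem, (ii) fails only on a null set of pairs $(p,J)$. **QED.**

### 4.2 The local peaks

Part (a) below is standard in substance, and is included for comparison.

**Theorem 7** *Suppose that all NE of the game are nondegenerate, as is true of almost every game. Then the following hold for all sufficiently large $b$.*

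*(a) The QRE's correspond one-to-one to the NE. The QRE $q^*$ corresponding to $p$ tends to $p$, and $q^*_i(a)\asymp e^{-b\delta_a}$ for $a\in B_i$.*

*(b) Every local maximum of the posterior is interior and strict. The local maxima correspond one-to-one to the pairs $(p,\omega)$, where $p$ is an NE and $\omega$ chooses some $\omega_i\in\Omega_i$ for each player $i$ who is fully mixed at $p$.*

*(c) The peak $\hat q$ corresponding to $(p,\omega)$ satisfies*

$$\hat q=q^*+\frac vb+o\Big(\frac1b\Big),$$

*where $v\in T$ is determined as follows. For mixed $i$, the derivative of $z_i$ at $p$ along $v$ is*

$$Dz_i[v]=\begin{cases}\omega_i-h_i&\text{if $i$ is fully mixed,}\\ w_i^\sharp-h_i&\text{if $i$ is partly mixed.}\end{cases}$$

*For partly mixed $i$ and $a\in B_i^*$,*

$$v_i(a)=\frac{\Psi_i}{\underline\delta_i}\cdot\frac{e^{d_a}}{\sum_{a'\in B_i^*}e^{d_{a'}}}.$$

*On all other unused moves, $v$ vanishes.*

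*(d) For $a\in B_i$, we have $\hat q_i(a)\asymp b^{-\delta_a/\underline\delta_i}$ if $i$ is partly mixed, and $\hat q_i(a)\asymp e^{-b\delta_a}$ if $i$ is pure. The Kullback-Leibler divergence satisfies*

$$\lim_{b\to\infty}\mathrm{KL}(\hat q\,\|\,q^*)=\sum_{i\ \text{partly mixed}}\Psi_i .$$

A player who is not fully mixed at $p$ thus contributes no multiplicity. If no player is fully mixed at $p$, exactly one peak accompanies the QRE.

**Proof** We rescale the problem near each NE and show that the Lagrange equations converge to a system that can be solved player by player. Constants may depend on the game but not on $b$.

*Step 1: Rescaling.* By Eq. 1, every $q\in\mathscr I$ satisfies

$$\max U^i-q_i\cdot U^i\le b^{-1}\ln|X_i|.$$

So every limit of points of $\mathscr I$ is an NE. It therefore suffices to work in a small fixed neighborhood of one NE $p$.

In that neighborhood the left side above is at least $|z_i|/C+\sum_{a\in B_i}y_a\delta_a/2$. Hence the variables

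$$w=bz,\qquad\eta=by$$

are bounded on $\mathscr I$.

In Eqs. 7–9, the error bounds hold together with their first and second derivatives in $(w,\eta)$, uniformly on bounded sets. We have $q_i|_{A_i}=p_i|_{A_i}+O(1/b)$ and

$$b\Gamma_a=b\delta_a+\ell_a(w,\eta)+O(1/b),\tag{7}$$

where $\ell_a$ is a linear form.

Put $G_i=bg_i$. Subtracting its mean over $A_i$ from $U^i$ does not change $g_i$. After this subtraction, $bU^i$ equals $w_i$ on $A_i$ and $-b\Gamma_a$ at $a\in B_i$. For mixed $i$ this gives

$$G_i=\psi_i(w_i)-\sum_{a\in B_i}\delta_a\eta_a+O(1/b).\tag{8}$$

For pure $i$, write $\varepsilon_i=be^{-b\underline\delta_i}$. Then

$$G_i=-\sum_{a\in B_i}\eta_a\Gamma_a+\varepsilon_i\Big(\underline\delta_i\sum_{a\in B_i^*}e^{-\ell_a}+O(1/b)\Big).\tag{9}$$

So on $\mathscr I$ a pure player has $\max_{a\in B_i}\eta_a\asymp\varepsilon_i$. There $\partial G_i/\partial\eta_a=-\Gamma_a+O(\varepsilon_i)$ for $a\in B_i$, and every other first partial derivative of $G_i$ is $O(\varepsilon_i)$.

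Finally, put $F=b(S-S(p))$. At interior points, Eq. 6 gives

$$\nabla_{w_i}F=c_i+O(1/b),\qquad\partial F/\partial\eta_a=d_a-\ln y_a+O(1/b).$$

The Hessian of $F$ is $-\mathrm{diag}(1/\eta_a)$ on the $\eta$ variables, up to an error $O(1/b)$ in all entries.

*Step 2: Local maxima are interior.* At a point of $\mathscr I$, choose a unit vector $\xi_i$ for each player. If $\eta_a>0$ for some $a\in B_i$, let $\xi_i$ point along that coordinate. Otherwise $i$ is mixed by Eq. 9, and $\psi_i(w_i)=O(1/b)$ by Eq. 8. Then $|\nabla\psi_i(w_i)|\ge1/C$ by Lemma 1, and we let $\xi_i$ point along this gradient.

The matrix $(DG_i[\xi_j])$ has diagonal entries bounded away from zero and off-diagonal entries $O(1/b)$. So it is invertible, and the constraints have independent gradients.

Suppose that some $\eta_a$ is zero. Raise it to a small $t>0$. By the implicit function theorem, the constraints can be restored by a move of size $O(t)$ along the $\xi_i$. This keeps positive coordinates positive and leaves the other zero coordinates unchanged. It raises $F$ by $t\ln(1/t)-O(t)>0$.

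Hence every local maximum is interior. It is therefore a **stationary point**, meaning an interior point of $\mathscr I$ where $\nabla F+\sum_i\lambda_i\nabla G_i=0$ for some $\lambda\in\mathbb R^N$.

*Step 3: Bounds on the multipliers.* At a stationary point, put

$$E=\frac1b\Big(1+\sum_{i\text{ mixed}}|\lambda_i|\Big)+\sum_{i\text{ pure}}\varepsilon_i|\lambda_i|.$$

By Step 1, stationarity implies

$$c_i+\lambda_i\nabla\psi_i(w_i)=O(E)\qquad(i\text{ mixed}),\tag{10}$$

$$\ln y_a=d_a-\lambda_i\Gamma_a+O(E)\qquad(a\in B_i).\tag{11}$$

We bound each multiplier according to three cases.

- If $i$ is pure, some $a\in B_i$ has $y_a\asymp e^{-b\underline\delta_i}$. Eq. 11 gives $|\lambda_i|\le C(b+E)$.
- If $i$ is mixed and $\psi_i(w_i)\le\Psi_i/2$, then $|\nabla\psi_i(w_i)|\ge1/C$. Eq. 10 gives $|\lambda_i|\le C(1+E)$. By Eq. 8, every fully mixed player is in this case.
- If $i$ is mixed and $\psi_i(w_i)>\Psi_i/2$, Eq. 8 shows that some $a\in B_i$ has $y_a\asymp1/b$. Eq. 11 gives $|\lambda_i|\le C(\ln b+E)$.

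Substituting these bounds into the definition of $E$ gives $E\le C(\ln b+E)/b$. So $E=O(b^{-1}\ln b)$. In particular $\lambda_i=O(b)$ for all $i$, and Eq. 11 becomes

$$\ln y_a=-\lambda_i\delta_a+O(1)\qquad(a\in B_i).\tag{12}$$

Let $i$ be partly mixed. Since $y_a=O(1/b)$, Eq. 12 for $a\in B_i^*$ gives $\lambda_i\ge(\ln b)/\underline\delta_i-C$. This excludes the second case, so $\max_{a\in B_i}y_a\asymp1/b$. By Eq. 12, $\lambda_i=(\ln b)/\underline\delta_i+O(1)$.

For pure $i$, the relation $\max_{a\in B_i}y_a\asymp e^{-b\underline\delta_i}$ and Eq. 12 give $\lambda_i=b+O(1)$ in the same way.

Set $\Lambda_i=0$ for fully mixed $i$, $\Lambda_i=(\ln b)/\underline\delta_i$ for partly mixed $i$, and $\Lambda_i=b$ for pure $i$. Define $\nu$ and $\theta$ by

$$\lambda_i=\Lambda_i+\nu_i,\qquad y_a=e^{\theta_a-\Lambda_i\delta_a}\quad(a\in B_i).\tag{13}$$

We have shown that at all stationary points, $(w,\theta,\nu)$ lies in a bounded set independent of $b$.

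*Step 4: The limiting system.* Regard the constraints and the stationarity equations as a system in $(w,\theta,\nu)$. For partly mixed $i$, divide the $w_i$ equation by $\Lambda_i$. For pure $i$, divide the constraint by $\underline\delta_i\varepsilon_i$.

By Eq. 13, $\eta$ converges to the vector $\eta^\infty(\theta)$ that equals $e^{\theta_a}$ on $B_i^*$ for partly mixed $i$, and is zero elsewhere. The convergence is $C^1$ on bounded sets. By Eqs. 7–9, the whole system converges in the same sense to the following one.

For fully mixed $i$:

$$c_i+\nu_i\nabla\psi_i(w_i)=0,\qquad\psi_i(w_i)=0.\tag{14}$$

For partly mixed $i$, with $a$ ranging over $B_i$:

$$\nabla\psi_i(w_i)=0,\qquad\theta_a=d_a-\nu_i\delta_a,\qquad\underline\delta_i\sum_{a'\in B_i^*}e^{\theta_{a'}}=\psi_i(w_i).\tag{15}$$

For pure $i$, with $a$ ranging over $B_i$ and each $\ell_a$ evaluated at $(w,\eta^\infty)$:

$$\theta_a=d_a-\ell_a-\nu_i\delta_a,\qquad\sum_{a'\in B_i^*}e^{\theta_{a'}}=\sum_{a'\in B_i^*}e^{-\ell_{a'}}.\tag{16}$$

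The terms that couple the players in the stationarity equations vanish in the limit. A mixed player's multiplier is $O(\ln b)$ and multiplies errors $O(1/b)$. A pure player's multiplier is $O(b)$ and multiplies errors $O(\varepsilon_i)$. The same bounds hold after differentiating in $(w,\theta,\nu)$.

The solutions of Eq. 14 are the critical points of $c_i\cdot w$ on $\Sigma_i$. The Jacobian at a solution is the bordered Hessian. It is invertible by Definition 5 when $|X_i|\ge3$, and because $\nabla\psi_i\ne0$ when $|X_i|=2$.

Eq. 15 forces $w_i=w_i^\sharp$, where the Hessian of $\psi_i$ is invertible. After eliminating $\theta$, what remains equates a positive multiple of $e^{-\nu_i\underline\delta_i}$ to $\Psi_i>0$. So Eq. 15 has exactly one solution, with invertible Jacobian.

In Eq. 16, the $\ell_a$ depend only on the unknowns of the mixed players. Given those, the same elimination yields exactly one solution, again with invertible Jacobian.

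The limiting system is thus block triangular. It has finitely many solutions, all with invertible Jacobian. Take a ball containing them and the bounded set of Step 3 in its interior. By $C^1$ convergence and the inverse function theorem, for large $b$ the exact system has one solution near each of them and no others in the ball. The exact solutions converge to the limiting ones.

So the stationary points correspond one-to-one to the choices of a critical point $\omega_i\in\Sigma_i$ for each fully mixed $i$.

*Step 5: Which stationary points are maxima.* Let $H$ be the Hessian of $F+\sum_i\lambda_iG_i$ at one of these points. For $\zeta=(\dot w,\dot\eta)$, Eqs. 7–9 give

$$H[\zeta]=\sum_{i\text{ mixed}}\lambda_i\nabla^2\psi_i(w_i)[\dot w_i]-\sum_a\frac{\dot\eta_a^2}{\eta_a}+O(|\zeta|)\sum_{i\text{ pure}}\sum_{a\in B_i}|\dot\eta_a|+o(|\zeta|^2).\tag{17}$$

The third term comes from $\lambda_i=O(b)$ and $D\Gamma_a=O(1/b)$. Each of its summands is at most $\dot\eta_a^2/(2\eta_a)+C\eta_a|\zeta|^2$, and $\eta_a\to0$ for pure players.

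First suppose that every $\omega_i$ lies in $\Omega_i$, and let $\zeta$ be tangent to the constraints. For fully mixed $i$, Eq. 8 gives $\nabla\psi_i(w_i)\cdot\dot w_i=O(|\zeta|/b)$. The limit of $\lambda_i\nabla^2\psi_i(w_i)$ is negative definite on $\nabla\psi_i(\omega_i)^\perp$, vacuously so if $|X_i|=2$. So this player's term in Eq. 17 is at most $-|\dot w_i|^2/C+o(|\zeta|^2)$.

For partly mixed $i$, we have $\lambda_i\to+\infty$, and $\nabla^2\psi_i(w_i^\sharp)$ is negative definite. Since $\eta$ is bounded, we conclude that $H[\zeta]\le-|\zeta|^2/C$ for large $b$. The point is a strict local maximum.

Next suppose that some $\omega_k$ is not in $\Omega_k$. By nondegeneracy there is a unit vector $\zeta_0\in T(X_k)$, orthogonal to $\nabla\psi_k(\omega_k)$, on which the limit of $\lambda_k\nabla^2\psi_k(w_k)$ is positive. Regard $\zeta_0$ as a displacement of $w_k$.

Choose the $\xi_i$ as in Step 2, using a coordinate $a\in B_i^*$ whenever $B_i$ is non-empty. All the $DG_i[\zeta_0]$ are $o(1)$. So some vector $\zeta=\zeta_0+\sum_it_i\xi_i$ with $t_i=o(1)$ is tangent to the constraints.

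For partly mixed $i$, we have $\dot w_i=0$ and $\eta_a\asymp1$. For pure $i$, the equation $DG_i[\zeta]=0$ gives $t_i=O(\varepsilon_i)$, while $\eta_a\asymp\varepsilon_i$. In both cases $t_i^2/\eta_a\to0$. By Eq. 17, $H[\zeta]$ has a positive limit, so the point is not a local maximum. This proves (b).

*Step 6: Comparison with the QRE.* QRE's lie in $\mathscr I$, so their $(w,\eta)$ are bounded. Near $p$ the QRE equations are

$$w_i=\overline{\ln q_i|_{A_i}},\qquad\eta_a=bL_i(q)(a).$$

They converge in $C^1$ on bounded sets to the equations $w=h$, $\eta=0$. So there is exactly one QRE near $p$, and its rescaled coordinates tend to $(h,0)$. Eq. 7 gives $q_i^*(a)\asymp e^{-b\delta_a}$. This proves (a).

Subtract the limiting coordinates of $q^*$ from those of $\hat q$, which are given by Eqs. 14 and 15. Since $(z,y)$ is a smooth chart, this gives (c).

The orders of magnitude in (d) are Eq. 13. In $\mathrm{KL}(\hat q\|q^*)$, the contributions of the moves in the $A_i$ tend to zero, as do those of the unused moves of pure players. An unused move of a partly mixed player contributes

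$$y_a\big(b\delta_a+O(\ln b)\big)\to\delta_a\eta_a^\infty .$$

By Eq. 15, these limits sum over $B_i$ to $\Psi_i$. **QED.**

**Corollary 8** *Under the hypothesis of Theorem 7, the Hausdorff distance between the set of QRE's and the set of local peaks is $O(1/b)$. Every MAP is within $O(1/b)$ of the QRE corresponding to an NE of largest entropy.*

*The distance from the QRE corresponding to $p$ to the nearest local peak is $\asymp1/b$ if some player with at least three moves is mixed at $p$. Otherwise it is $O(e^{-b/C})$.*

**Proof** The first claim follows from parts (b) and (c) of the theorem, since each $\Omega_i$ is non-empty. The second follows because there are finitely many peaks, and the entropy of each tends to that of its NE.

If some player $i$ is partly mixed, then $v_i(a)>0$ on $B_i^*$. If some player $i$ with $|X_i|\ge3$ is fully mixed, then $\omega_i\ne h_i$. In either case $v\ne0$ for every $\omega$, which gives the order $1/b$.

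Otherwise all mixed players have two moves, and we choose $\omega_i=h_i$ for each. At both $\hat q$ and $q^*$, the vector $\eta$ is exponentially small and $w\to h$. Both points satisfy the constraints of the mixed players. On the segment between them, the derivative of those constraints in $w$ tends to the invertible matrix $\mathrm{diag}(\psi_i'(h_i))$, and their derivative in $\eta$ is bounded. So the two values of $w$ differ by at most a constant times the difference in $\eta$. **QED.**

**Example 3** We add a dominated move to the coordination game in Example 1 of Wolpert (2008). Two players each choose among $\mathsf A$, $\mathsf B$ and $\mathsf C$. Both get 2 at $(\mathsf A,\mathsf A)$ and 1 at $(\mathsf B,\mathsf B)$. A player who chooses $\mathsf C$ gets $-1$, and all other payoffs are 0.

There are three NE, all nondegenerate, and no player is fully mixed in any of them. So for large $b$ there are exactly three QRE's and three peaks. The MAP lies near the NE with $p_i=(1/3,2/3,0)$. There $\underline\delta_i=5/3$ and

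$$\Psi_i=\max_{0<r<1}\Big(\frac23-r\Big)\ln\frac r{1-r}\approx0.028 .$$

The MAP gives the dominated move probability asymptotic to $3\Psi_i/(5b)$. The QRE gives it probability of order $e^{-5b/3}$.

The mechanism is as follows. A shift of order $1/b$ in her opponent's strategy lets a player's equilibrium mixture outperform the logit response by $\Psi_i/b$. The likelihood requires her to give up that surplus, and giving it up on an unused move gains entropy of order $(\ln b)/b$.

## 5. Remaining questions

Theorem 7 does not cover degenerate games, or rationalities that grow at different rates. Neither its threshold on $b$ nor the constant $\kappa_0$ of Theorem 4 is explicit. For strongly coupled players of moderate rationality, Theorem 3 tests whether a regular QRE is a peak, except when $Q_\mu$ is negative semidefinite and singular on $V$. It does not say how far away the nearest peak is.

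All our results concern the maxima of the posterior. How its mass is divided among the equilibria depends also on the reference measure placed on $\mathscr I$. The rescaled constraints in Eqs. 8 and 9 are a natural starting point for that calculation.
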